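# Collision patterns determine the sample complexity of dependence measures built from a bounded density ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Least-squares mutual information scores the association between two variables through the ratio of their joint density to the product of their marginals. Shannon's mutual information, Sibson's information, maximal correlation and many other scores can be computed from the same ratio. We ask how many observations each score needs.

**Results:** Let both variables take $k$ values, with unknown marginals and a ratio bounded by a fixed constant. We treat every measure that is a uniform limit of expectations of continuous functions of the ratio on a finite random grid. At every fixed nontrivial accuracy outside a countable set, its sample complexity is $\Theta(k^\alpha)$ for a rational $\alpha\in[1,2)$. The exponent is determined by best approximation with multigraph densities. The exponents that occur form an explicit well-ordered set, beginning $1,\ 5/4,\ 4/3,\ 11/8$. For a fixed measure and accuracy, the optimal order is attained in polynomial time.

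**Conclusion:** In this setting, every such measure is polynomially easier to estimate than the ratio itself. Among weakly continuous functionals of the distribution of the ratio, only functions of squared-loss mutual information can be estimated to every accuracy from $O(k)$ observations.

## Background

Suzuki, Sugiyama, Kanamori and Sese [1] sought a score for nonlinear association that could be obtained without density estimation. They made two choices. They estimated the density ratio $w=p_{xy}/(p_xp_y)$ directly, and they replaced Shannon's mutual information (MI) by its squared-loss variant. Direct ratio estimation now has a substantial theory [2,3]. The two choices raise a further question: which scores are statistically easy, and how much must be learned about the ratio to estimate them?

For properties of a single distribution that are invariant under every permutation of its alphabet, there are general theories of estimation [4,5]. Sharp results are known for Shannon entropy [6,7] and for Rényi entropies of integer order [8]. A dependence measure has less symmetry, because only whole rows and whole columns of the joint table may be permuted. It can therefore depend on the arrangement of the cells, as maximal correlation does.

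In this paper we determine the order of the sample complexity, at fixed non-exceptional accuracy, for all measures that can be computed continuously from sampled values of the ratio. We assume that the ratio is bounded, as does the convergence theorem of [1]. We assume nothing about the marginals.

## Results

### Approach – measures computed from the density ratio

Fix $M>1$. Let $\mathcal P$ be the class of joint laws $P$, on products of two standard Borel spaces, whose marginals $p,q$ satisfy

$$w=\frac{dP}{d(p\otimes q)}\le M .$$

Let $\mathcal P_k$ consist of those laws on $[k]\times[k]$, where $[k]=\{1,\dots,k\}$. Squared-loss MI is $I_s(P)=\int (w-1)^2\,dp\,dq$.

The estimator of [1] evaluates a fitted ratio on a grid of sampled points. We consider all measures that could be obtained in this manner if the ratio were known.

**Definition.** A map $D:\mathcal P\to\mathbb R$ is *ratio-based* if, for every $\delta>0$, there are an integer $j$ and a continuous function $g$ on $[0,M]^{j\times j}$ such that

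$$\Big|D(P)-\mathbb E\,g\big((w(x_a,y_b))_{a,b\le j}\big)\Big|\le\delta\qquad\text{for all }P\in\mathcal P .$$

Here $x_a\sim p$ and $y_b\sim q$ are all independent.

The *sample complexity* $n_D(k,\varepsilon)$ is the least number of i.i.d. observations from which some estimator, possibly randomized, has error at most $\varepsilon$ with probability at least $2/3$ for every $P\in\mathcal P_k$.

### Patterns and their order

A *pattern* $F$ is a finite bipartite graph, with distinguished left and right sides, in which each edge $e$ carries an integer multiplicity $r_e\ge1$. Its *density* is

$$t(F,P)=\mathbb E\prod_{e=ab}w(x_a,y_b)^{r_e}.$$

The empty pattern has density 1, and a disjoint union has the product of the densities. By the Weierstrass theorem, the ratio-based measures are exactly the uniform limits of linear combinations of pattern densities.

For a nonempty set $H$ of edges, let $v(H)$ be its number of vertices, $m(H)$ its total multiplicity and $r(H)$ its least multiplicity. Define the *order* of $F$ by

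$$\gamma(F)=\max_{H\subseteq F\ \text{connected}}\ \min\Big\{r(H),\ \frac{m(H)}{v(H)}\Big\},\tag{1}$$

with $\gamma(F)=0$ if $F$ has no edges. A single edge of multiplicity $r$ has order $r/2$. Patterns of order below 1 are forests with all multiplicities 1. Integrating out leaves shows that their density is identically 1.

The two terms in (1) correspond to two ways of learning. With $k^{2-1/\gamma}$ observations and uniform marginals, a cell is hit $r$ times with probability about $k^{-r/\gamma}$. If $m(H)/v(H)\le\gamma$ for the relevant edge sets, their copies occur among the collisions and can be counted. If $r\le\gamma$, there are enough $r$-fold collisions to learn the sums of $w^r$ over all rectangles, so edges of multiplicity $r$ need not be observed individually.

Define the approximation error

$$A_\gamma(D)=\inf\Big\{\sup_{P\in\mathcal P}|D(P)-T(P)|\ :\ T\in\operatorname{span}\{t(F,\cdot):\gamma(F)\le\gamma\}\Big\}.$$

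Define $A^-_\gamma(D)$ in the same way with $\gamma(F)<\gamma$. Thus $A_1^-(D)$ is half the range of $D$, which is the accuracy available without data. Finally, put

$$\Gamma=\{\,r-j/v\ :\ r,j,v\in\mathbb Z,\ r\ge2,\ v\ge2,\ 0\le j\le r\,\}.$$

### Sample complexity

**Theorem 1.** *Let $D$ be ratio-based and let $\varepsilon>0$. Implied constants do not depend on $k$, but may depend on all other parameters.*

*(a) If $\gamma\ge1$ and $\varepsilon>A_\gamma(D)$, then $n_D(k,\varepsilon)=O(k^{2-1/\gamma})$. This bound is achieved in time polynomial in $k$.*

*(b) If $\gamma\ge1$ and $\varepsilon<A^-_\gamma(D)$, then $n_D(k,\varepsilon)=\Omega(k^{2-1/\gamma})$ as $k\to\infty$.*

*(c) Suppose that $\varepsilon<A_1^-(D)$ and that $\varepsilon$ is none of the countably many numbers $A^-_\gamma(D)$, $\gamma\in\Gamma$. Then there is a least $\gamma\in\Gamma$ with $A_\gamma(D)<\varepsilon$, and*

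$$n_D(k,\varepsilon)=\Theta\big(k^{2-1/\gamma}\big).$$

*(d) Every $\gamma\in\Gamma$ arises in (c) for some $D$ and $\varepsilon$.*

We call an accuracy as in (c) *regular*, and we call $2-1/\gamma$ its *exponent*. The first exponents are $1,\ 5/4,\ 4/3,\ 11/8,\ 7/5,\dots$, and their first accumulation point is $3/2$.

### Consequences

Let $\mathcal M$ be the set of laws on $[0,M]$ with mean 1. Let $\nu_P\in\mathcal M$ be the law of $w$ under $p\otimes q$. The first corollary includes every measure $\int f(w)\,dp\,dq$ with $f$ continuous on $[0,M]$.

**Corollary 1.** *Let $D(P)=\Psi(\nu_P)$, where $\Psi$ is weakly continuous on $\mathcal M$. Then $D$ is ratio-based. For $\gamma\ge1$ and $R=\lfloor2\gamma\rfloor$,*

$$A_\gamma(D)=\tfrac12\max\big\{|\Psi(\nu)-\Psi(\nu')|:\ \nu,\nu'\in\mathcal M\text{ have the same first }R\text{ moments}\big\}.\tag{2}$$

*If $D$ is a continuous function of $I_s$, then $n_D(k,\varepsilon)=O(k)$ for every $\varepsilon$. Otherwise $n_D(k,\varepsilon)=\Omega(k^{4/3})$ for all small $\varepsilon$. For Shannon's MI, the exponent at a regular accuracy is $2-2/R$, for an integer $R\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$.*

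The next two measures depend on the arrangement of the cells.

**Corollary 2.** *Maximal correlation and Sibson's information of order two,*

$$2\log\int\Big(\int w^2\,dp\Big)^{1/2}dq ,$$

*are ratio-based. At regular accuracies, the first has exponent 1. The second has exponent $3/2-1/(2J)$, for an integer $J\ge1$ that tends to infinity as $\varepsilon\to0$.*

The classification also applies to continuous variables.

**Corollary 3.** *Let $D,\varepsilon,\gamma$ be as in Theorem 1(c), and fix $d$. Consider the laws in $\mathcal P$ on $[0,1]^d\times[0,1]^d$ with arbitrary marginals and a $\Lambda$-Lipschitz ratio. The sample complexity of $D$ on this class is $\Theta(\Lambda^{d(2-1/\gamma)})$ as $\Lambda\to\infty$.*

## Discussion

Table 1 compares the measures. Its last row is the standard cost of learning a table with order $k^2$ free entries.

**Table 1: Exponent of $k$ at a small, fixed, regular accuracy, when $w\le M$.**

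| Target | Patterns used | Exponent |
|---|---|---|
| Squared-loss MI | One double edge | $1$ |
| Maximal correlation | Cycles of single edges | $1$ |
| Sibson's information of order two | Stars of double edges | $3/2-1/(2J)$ |
| Shannon's MI | One edge of multiplicity up to $R$ | $2-2/R$ |
| The ratio itself, in $L^2(p\otimes q)$ | – | $2$ |

Corollary 1 gives a precise justification for the choice of squared loss in [1]. Theorem 1 also shows that accurate estimation of the ratio is never needed for a ratio-based score at fixed accuracy.

The theorem has four limits. First, $M$ and $\varepsilon$ are fixed, and we do not track the constants. Second, it gives no exact order at the exceptional accuracies. Third, the lower bound needs both alphabets to be large, so it does not apply to a binary class label. Fourth, the degree of the running time depends on the measure and the accuracy.

## Conclusion

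For two variables with $k$ values each and a bounded density ratio, the sample complexity of a ratio-based measure at a regular accuracy is a rational power of $k$, up to constants. The power is read from the least order of patterns that approximates the measure. Squared-loss MI attains the smallest possible power.

## Methods

### A new estimator

Fix $\gamma\ge1$, put $\beta=1/\gamma$, and let $F$ be a pattern of order at most $\gamma$ with $v(F)$ vertices. For a large constant $C$, set

$$n=\lceil Ck^{2-\beta}\rceil,\qquad K=\big\lceil n^{1/(2-\beta)}/\log C\big\rceil,\qquad \lambda=n/K^2 .$$

In this subsection and the next, limits are taken as $C\to\infty$, uniformly in $k$ and $P\in\mathcal P_k$. We have

$$K/k\to\infty,\qquad\lambda\to0,\qquad\lambda K^\beta\to\infty.\tag{3}$$

In particular, $2k\le K\le n$ for large $C$.

**Splitting the letters.** Compute the empirical marginal $\hat p$ from $n$ observations. Split each letter $x$ into $c_x=1+\lfloor(K-k)\hat p_x\rfloor$ copies. Add at most $k$ letters of probability zero to obtain exactly $K$ letters. Each later observation of $x$ is assigned to a uniformly chosen copy. Do the same, with independent choices, for $y$.

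This operation changes neither the ratio nor the pattern densities. Put $w=0$ on letters of probability zero. Write the new marginals as $a(x)/K$ and $b(y)/K$. The cell probabilities are then $u/K^2$, where $u=abw$.

**Recording collisions.** Draw two further independent samples, each of Poisson$(n)$ size. If their total size exceeds $4n$, an event of vanishing probability, return 0. The cell counts $N_{xy}$ and $N'_{xy}$ are independent Poisson variables with means $\lambda u(x,y)$. Define

$$Z_r(x,y)=r!\,\lambda^{-r}\,\mathbf 1\{N_{xy}=r\},$$

and define $Z'_r$ from $N'$ in the same way.

**Fitting the low powers.** The cut norm of a $K\times K$ matrix is

$$\|B\|_\square=K^{-2}\max_{S,T\subseteq[K]}\Big|\sum_{S\times T}B\Big|.$$

Alon and Naor [10] showed that a norm given by a semidefinite program is within absolute constant factors of the cut norm. For each integer $1\le r\le\gamma$, let $\widehat W_r$ minimize that norm of $Z_r-\widehat W_r$, up to an additive $1/K$, over matrices with entries in $[0,M^r]$. This convex program is solvable in polynomial time.

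**Counting the remaining edges.** The estimator is

$$\hat t=K^{-v(F)}\sum_{\phi}\ \prod_{e:\,r_e\le\gamma}\widehat W_{r_e}(\phi e)\prod_{e:\,r_e>\gamma}Z'_{r_e}(\phi e).\tag{4}$$

Here $\phi$ ranges over injective placements of the left vertices in the rows and of the right vertices in the columns.

### Convergence bound

**Proposition 1.** *Under the above setting, $\hat t-t(F,P)\to0$ in probability.*

*Proof.* Norms $\|\cdot\|_s$ refer to the uniform probability measure on $[K]$ or $[K]^2$.

*Marginals.* We have $\|a-1\|_1\le\sum_x|p_x-\hat p_x|+3k/K$, and the sum has mean at most $\sqrt{k/n}$. For fixed $s>1$,

$$\mathbb E\|a\|_s^s=\sum_xp_x\,\mathbb E\,(Kp_x/c_x)^{s-1}.$$

If $\hat p_x\ge p_x/2$, then $Kp_x/c_x\le4$. The opposite event has probability at most $e^{-np_x/8}$, and $Kp_x/c_x\le np_x$ always holds. Hence $\mathbb E\|a\|_s^s=O(1)$ for every $s$. Interpolation gives $\|a-1\|_s\to0$ in probability for every finite $s$, and likewise for $b$.

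Only finitely many values of $s$ are used below, so we condition on a first sample for which these norms tend to zero. Then $\|u\|_s=O(1)$, and the mean $z_r=u^re^{-\lambda u}$ of $Z_r$ satisfies $\|z_r-w^r\|_s\to0$. Moreover, $t(F,P)$ differs by $o(1)$ from the uniform average of $\prod_ew^{r_e}$.

*Low powers.* Let $r\le\gamma$. By (3), $K\lambda^r\ge(\lambda K^\beta)^r\to\infty$. In any rectangle, the number of cells with $N_{xy}=r$ is a sum of independent indicators with mean $O(K^2\lambda^r)$. By Bernstein's inequality, it deviates from its mean by more than $\delta K^2\lambda^r$ with probability at most $2\exp(-c_\delta K^2\lambda^r)$. A union bound over the $4^K$ rectangles gives $\|Z_r-w^r\|_\square\to0$. Since $w^r$ is feasible in the fitting step, $\|\widehat W_r-w^r\|_\square\to0$ in probability.

*Mean.* In the uniform average of $\prod_e w^{r_e}$, replace $w^{r_e}$ by $\widehat W_{r_e}$ on the edges with $r_e\le\gamma$, one at a time. When all vertices except the endpoints of $e$ are fixed, the other factors form a product of two bounded one-variable functions. Each replacement therefore costs $O(\|\widehat W_{r_e}-w^{r_e}\|_\square)$.

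Discarding non-injective placements costs $O(1/K)$. Replacing $w^{r_e}$ by $z_{r_e}$ on the other edges costs $o(1)$, by Hölder's inequality. The result is the conditional mean of $\hat t$ given $N$, which is thus $t(F,P)+o(1)$ in probability.

*Variance.* Let $H$ be a nonempty set of edges with multiplicities above $\gamma$. Applying (1) to its components gives $m(H)\le\gamma v(H)$. Hence

$$K^{v(H)}\lambda^{m(H)}\ge(\lambda K^\beta)^{m(H)}\to\infty.\tag{5}$$

Given $N$, two terms of (4) are independent unless their $Z'$-factors share a cell. Let $H$ be the set of edges of the first term that occupy shared cells. The product of the two terms vanishes unless the multiplicities agree on those cells. If they agree, its mean is at most $O(\lambda^{-m(H)})$ times a product of powers of $u$.

The two placements share at least $v(H)$ letters. There are $O(1)$ ways to identify their vertices, and each leaves at most $2v(F)-v(H)$ free letters. By Hölder's inequality, the product of powers of $u$ has average $O(1)$ over these letters. All terms are nonnegative, so the conditional variance is

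$$O\Big(\sum_HK^{-v(H)}\lambda^{-m(H)}\Big).$$

This tends to zero by (5). ∎

*Proof of Theorem 1(a).* Choose a finite combination $T$ of densities of order at most $\gamma$ with $\sup|D-T|<\varepsilon$. Estimate each density by (4), with $C$ a sufficiently large constant. The procedure uses $O(k^{2-\beta})$ observations. Since $K=O(k)$, it runs in polynomial time. ∎

### Limits of tables

A *kernel* is a Borel function $h:[0,1]^3\to[0,M]$ whose moments

$$W_r(\xi,\eta)=\int_0^1h(\xi,\eta,\zeta)^r\,d\zeta$$

satisfy $\int W_1\,d\xi=\int W_1\,d\eta=1$ almost everywhere. Define $t(F,h)=\mathbb E\prod_{e=ab}W_{r_e}(\xi_a,\eta_b)$, with independent uniform positions $\xi_a,\eta_b$.

**Lemma 1.** *Let $h$ be a kernel and let $k\to\infty$. Suppose that $(\xi_x,\eta_y)_{x,y\le k}$ has joint density at most $e^{o(k)}$ on $[0,1]^{2k}$. Given these positions, let $u_{xy}\in[0,M]$ be independent, with $r$th moment $W_r(\xi_x,\eta_y)+o(1)$, uniformly, for each fixed $r$. Let $Q$ be the law on $[k]^2$ proportional to $(1-\theta_k)u+\theta_k$.*

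*If $\theta_k\to0$ sufficiently slowly, then $Q\in\mathcal P_k$ with probability tending to one. Moreover, in probability, the average of $u$ tends to 1 and $t(F,Q)\to t(F,h)$ for every $F$.*

*Proof.* First take the positions to be independent and uniform. By Hoeffding's inequality, all row and column averages of $W_1(\xi_x,\eta_y)$ are within $\delta$ of 1, except with probability $4ke^{-ck}$. By the bounded differences inequality, the average of $\prod_eW_{r_e}$ over injective placements of $F$ is within $\delta$ of $t(F,h)$, except with probability $2e^{-ck}$. Here $c>0$ depends on $\delta,F,M$.

Both bounds still tend to zero after multiplication by $e^{o(k)}$. Given the positions, the same two inequalities, applied to the independent cells, transfer these statements to $u$ and $\prod_eu^{r_e}$.

Hence there is $\delta_k\to0$ such that, with probability tending to one, all row and column averages of $u$ are within $\delta_k$ of 1. On this event the marginals of $Q$ are $(1+O(\delta_k))/k$, and its ratio is

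$$\big((1-\theta_k)u+\theta_k\big)\big(1+O(\delta_k)\big).$$

Any $\theta_k\to0$ with $\theta_k\ge\sqrt{\delta_k}$ gives the claims. ∎

Let $\mathcal K$ be the closure of $\{(t(F,P))_F:P\in\mathcal P\}$ in the product topology. It is compact and metrizable. Every ratio-based $D$ extends uniquely to a continuous function on $\mathcal K$.

**Lemma 2.** *The points of $\mathcal K$ are exactly the density vectors of kernels. Moreover,*

$$2A_\gamma(D)=\max\big\{|D(h)-D(h')|:\ t(F,h)=t(F,h')\text{ whenever }\gamma(F)\le\gamma\big\}.$$

*The same formula holds for $A^-_\gamma$ with $\gamma(F)<\gamma$.*

*Proof.* Lemma 1 shows that every kernel gives a point of $\mathcal K$.

Conversely, the law of the infinite array $(w(x_a,y_b))_{a,b\ge1}$ is invariant under separate permutations of rows and columns. Subarrays with no common row or column are independent. Both properties pass to weak limits, which exist along subsequences by compactness. By the Aldous–Hoover theorem [11], an array with these two properties has the law of $(h(\xi_a,\eta_b,\zeta_{ab}))$, with independent uniform arguments. Paths of one or two single edges have density 1 in the limit. The row and column integrals of $W_1$ therefore have mean 1 and variance 0, so $h$ is a kernel.

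Let $\pi$ project $\mathcal K$ onto the permitted patterns, and let $2\omega$ be the stated maximum. A combination of permitted densities is constant on each fibre of $\pi$, so its error is at least $\omega$.

For the reverse inequality, fix $\delta>0$. For $z\in\pi(\mathcal K)$, let $c_z$ be the midpoint of the range of $D$ on the fibre over $z$. The compact set $\{|D-c_z|\ge\omega+\delta\}$ has a projection that misses a neighbourhood of $z$. A partition of unity on these neighbourhoods gives a continuous $G$ with $|D-G\circ\pi|\le\omega+\delta$. Permitted patterns are closed under disjoint unions, so the Stone–Weierstrass theorem approximates $G$ by linear combinations of their densities. ∎

### Common labels for two kernels

Fix $\gamma\ge1$, and let $L$ be the largest integer strictly below $\gamma$. Call a multiplicity *light* if it lies in $\{1,\dots,L\}$ and *heavy* if it exceeds $L$. Let $\mathcal T$ consist of the single vertices and of those trees of heavy edges in which every connected edge set $H$ has $m(H)<\gamma v(H)$.

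If all components formed by the heavy edges of a pattern belong to $\mathcal T$, then (1) shows that the pattern has order below $\gamma$.

**Lemma 3.** *Suppose that $h$ and $h'$ have the same densities for all patterns of order below $\gamma$. Then there are Borel row-label maps $\sigma,\sigma'$ and column-label maps $\tau,\tau'$, from $[0,1]$ to a compact metric space, with the following properties.*

1. *The maps $\sigma,\sigma'$ have the same law, and so do $\tau,\tau'$.*
2. *For each light $r$, there is a function $U_r$ with $W_r=U_r(\sigma,\tau)$ and $W'_r=U_r(\sigma',\tau')$ almost everywhere.*
3. *For each $T\in\mathcal T$, the conditional mean of $\prod_{e\in T}W_{r_e}$, given the labels of its vertices, is almost everywhere the same function for both kernels.*

*Proof.* Draw independent uniform anchors $a_1,b_1,a_2,b_2,\dots$. Put

$$R_r(\xi,a)=\int W_r(\xi,\eta)W_r(a,\eta)\,d\eta,\qquad \sigma(\xi)=\big(R_r(\xi,a_l)\big)_{1\le r\le L,\ l\ge1}.$$

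Define $\tau$ symmetrically, using the $b_l$. If $L=0$, both maps are constant.

Almost surely, the functions $R_r(\cdot,a_l)$ are dense in the support of their common law on $L^2$. Their closed span then contains $R_r(\cdot,a)$ for almost every $a$, and hence contains the range of the integral operator $W_rW_r^*$. Thus every left singular function of $W_r$ with nonzero singular value is a function of $\sigma$. The same holds on the right. By the singular value expansion, each light $W_r$ is a function of $(\sigma,\tau)$. Call such anchors *good*.

Let $T$ be a member of $\mathcal T$ or a single light edge. Take the measure with density $\prod_{e\in T}W_{r_e}$ on the positions of its vertices, and let $\mu_T$ be its image under the label maps. The monomial moments of all the $\mu_T$ form a countable family of random variables, each of them bounded.

The mean over the anchors of any finite product of these moments is a density $t(F,h)$. The pattern $F$ consists of disjoint copies of the trees involved, joined to common anchor vertices by light paths of length two. Each such path has its own middle vertex. The heavy components of $F$ lie in $\mathcal T$, so $\gamma(F)<\gamma$.

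It follows that the family of moments has the same law for $h$ and $h'$. For each kernel, the values taken by the family on good anchors contain an analytic set of full measure. These two sets intersect. We may therefore fix good anchors for each kernel so that all moments agree, and hence $\mu_T=\mu'_T$ for every $T$.

Single vertices give property 1. Light edges and the goodness of the anchors give property 2. The density of $\mu_T$ with respect to the product of the label laws is the conditional mean in property 3. ∎

### Lower bound

*Proof of Theorem 1(b).* By Lemma 2, there are kernels $h,h'$ that agree on all patterns of order below $\gamma$ and satisfy

$$|D(h)-D(h')|>2\varepsilon.\tag{6}$$

Fix their labels as in Lemma 3, and put $\beta=1/\gamma$. Suppose that $n_D(k,\varepsilon)=o(k^{2-\beta})$ along a subsequence. Along it, set

$$n_k=\max\{n_D(k,\varepsilon),\lceil\sqrt k\rceil\},\qquad\lambda=2n_k/k^2.$$

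Since $L+1\ge\gamma$,

$$\lambda k^\beta\to0,\qquad k\lambda^{L+1}\to0.\tag{7}$$

*Step 1: a tilted prior.* Start with independent uniform variables and $u_{xy}=h(\xi_x,\eta_y,\zeta_{xy})$. Write $\mathbb E_0$ for this expectation. Let $\ell$ be the list of all labels $\sigma(\xi_x),\tau(\eta_y)$. Change the law by the density

$$\frac{\exp(\lambda\sum_{xy}u_{xy})}{B(\ell)},\qquad B(\ell)=\mathbb E_0\Big[\exp\Big(\lambda\sum_{xy}u_{xy}\Big)\,\Big|\,\ell\Big].$$

This leaves the law of $\ell$ unchanged. Given $u$, draw independent counts $N_{xy}\sim\mathrm{Poisson}(\lambda u_{xy})$. Call the resulting law $\mathbb P$, and construct $\mathbb P'$ from $h'$ in the same way.

The tilt cancels the exponential factor in the Poisson probabilities, so

$$\mathbb P(N\mid\ell)=\frac1{B(\ell)}\ \prod_{xy}\frac{\lambda^{N_{xy}}}{N_{xy}!}\ \ \mathbb E_0\Big[\prod_{xy}W_{N_{xy}}(\xi_x,\eta_y)\,\Big|\,\ell\Big],\tag{8}$$

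where $W_0=1$.

*Step 2: the data laws are close.* View $N$ as a pattern on the rows and columns. Let $\mathcal G$ be the event that its heavy components all belong to $\mathcal T$.

In (8), the light factors are functions of $\ell$. Given $\ell$, the positions are independent, and the law of each depends only on its own label. The remaining expectation therefore factors over the heavy components. By Lemma 3, the entire expectation in (8) is the same for both kernels on $\mathcal G$.

Thus $\mathbb P(\cdot\mid\ell)$ and $\mathbb P'(\cdot\mid\ell)$ are proportional on $\mathcal G$. Their overlap is at least the smaller of the masses they give to $\mathcal G$. Averaging over the common law of $\ell$ shows that the laws of $N$ satisfy

$$d_{\rm TV}\le\mathbb P(\mathcal G^c)+\mathbb P'(\mathcal G^c).\tag{9}$$

For any $u\le M$, a cell has count at least $r$ with probability at most $(M\lambda)^r$. By (7), the expected number of heavy cycles is at most

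$$\sum_{v\ge4}\big(k(M\lambda)^{L+1}\big)^v\to0.$$

On the $2k$ letters there are at most $\binom{2k}{v}v^{v-2}\le(2ek)^v$ trees with $v$ vertices. Each has at most $2^m$ assignments of multiplicities with total $m$. The expected number of heavy trees with $m\ge\gamma v$ is therefore at most

$$\sum_{m\ge1}\ \sum_{v\le\beta m}(2ek)^v(2M\lambda)^m\ \le\ \sum_{m\ge1}m\,(4eM\lambda k^\beta)^m\ \to\ 0 .$$

If neither a heavy cycle nor such a tree occurs, then $\mathcal G$ holds. Hence (9) tends to zero.

*Step 3: the tilt preserves the measure being estimated.* Under $\mathbb P$ and given the positions, the cells are independent. Their $r$th moments are $W_r(\xi_x,\eta_y)+O(\lambda)$. The positions have density $\prod_{xy}g_{xy}/B(\ell)$, where

$$g_{xy}=\sum_{r\ge0}\frac{\lambda^r}{r!}W_r(\xi_x,\eta_y).$$

Let $g^0_{xy}\ge1$ be the sum of the terms with $r\le L$. It is a function of $\ell$, and

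$$g^0_{xy}\le g_{xy}\le g^0_{xy}\big(1+O(\lambda^{L+1})\big).$$

In particular, $B(\ell)\ge\prod_{xy} g^0_{xy}$. By (7), the density of the positions is at most

$$\exp\big(O(k^2\lambda^{L+1})\big)=e^{o(k)}.$$

Lemma 1 now applies, with the same $\theta_k$ for both priors. The associated table $Q$ belongs to $\mathcal P_k$ with probability tending to one. Furthermore, $D(Q)$ converges in probability to $D(h)$ under $\mathbb P$ and to $D(h')$ under $\mathbb P'$.

*Step 4: reduction to testing.* Keep each observation counted by $N$ with probability $1-\theta_k$, and add an independent Poisson$(\lambda\theta_k)$ count to each cell. Listed in random order, the resulting observations are an i.i.d. sample from $Q$ of independent Poisson size. That size exceeds $n_k$ with probability tending to one.

Apply the assumed estimator to the first $n_D(k,\varepsilon)$ observations. With probability at least $2/3-o(1)$, its output is within $\varepsilon+o(1)$ of $D(h)$ under $\mathbb P$, and of $D(h')$ under $\mathbb P'$. By (6), these two events are eventually disjoint. This contradicts the convergence of (9) to zero. ∎

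### The set of exponents

*Proof of Theorem 1(c).* If a connected $H$ contains a cycle, the minimum in (1) is the integer $r(H)$. If $H$ is a tree, then $m(H)\ge r(H)(v(H)-1)$, so the minimum has the form $r-j/v$ with $0\le j\le r$. Every order that is at least 1 therefore belongs to $\Gamma$.

Since $r-j/v\ge r/2$, only finitely many pairs $(r,j)$ contribute to any bounded part of $\Gamma$. For each pair, $r-j/v$ is nondecreasing in $v$. Hence $\Gamma$ is well-ordered.

As $D$ is ratio-based, $A_\gamma(D)\to0$ when $\gamma\to\infty$. The least $\gamma$ in the statement thus exists. A finite combination of patterns of order below $\gamma$ is either constant or has a largest order in $\Gamma$ below $\gamma$. Therefore $A^-_\gamma(D)\ge\varepsilon$. Equality is excluded by assumption, so (a) and (b) both apply. ∎

*Proof of Theorem 1(d).* Every $\gamma\in\Gamma$ can be written as $r-j/v$ with $1\le j\le r$: an integer $\gamma$ has the representation $r=j=2\gamma$, $v=2$. Let $F$ be the star, centred on the left, with $v-2$ edges of multiplicity $r$ and one edge of multiplicity $2r-j$. By (1), $\gamma(F)=\gamma$. Put $D=t(F,\cdot)$. Since $A_\gamma(D)=0$, it suffices to prove $A^-_\gamma(D)>0$.

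Take a density $f$ on $[0,M]$ that has mean 1 and is bounded away from zero. Choose polynomials $\psi_i$, $r\le i\le 2r$, with

$$\int_0^Mz^l\psi_i(z)\,dz=\mathbf 1\{l=i\}\qquad(0\le l\le2r).$$

Let $h(\xi,\eta,\cdot)$ be the quantile function of the density $f+\sum_is_i(\xi)\psi_i$, where the $s_i$ are small. Then $W_i$ is a fixed constant for $i<r$. The vector $(W_r,\dots,W_{2r})$ depends only on $\xi$ and can be given any law on a small cube.

A pattern of order below $\gamma$ has all multiplicities below $2r$. Its density is a fixed constant times a product, over left vertices, of expected monomials in this vector. A vertex with $d$ edges of multiplicity at least $r$ forces an order of at least $r-r/(d+1)$. Since $\gamma<r$, only finitely many monomials occur. The monomial of $F$ does not occur, because such a pattern cannot contain $F$.

Monomials are linearly independent on a cube. There are therefore two laws on the cube that agree on this finite list and disagree on the monomial of $F$. Lemma 2 gives $A^-_\gamma(D)>0$. ∎

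### Application to existing measures

*Proof of Corollary 1.* The moments of $\nu_P$ are single-edge densities. Polynomials in the moments are dense in $C(\mathcal M)$, so $D$ is ratio-based.

Two kernels that agree up to order $\gamma$ have the same first $R$ moments. Conversely, a kernel depending only on $\zeta$, with law $\nu$, has

$$t(F,h)=\prod_e\int z^{r_e}\,d\nu,$$

and $\gamma(F)\le\gamma$ forces $r_e\le R$. Lemma 2 now gives (2).

By (2) and compactness, $A_1(D)=0$ exactly when $\Psi$ is a continuous function of the second moment $1+I_s$. Also, $A^-_{3/2}(D)=A_1(D)$. Theorem 1(a,b) gives the dichotomy.

For Shannon's MI, let $e_R$ be the error of best uniform approximation to $z\log z$ on $[0,M]$ by polynomials of degree at most $R$. It is known that $e_R\asymp R^{-2}$. It is also known that $2e_R$ is the largest difference between the integrals of $z\log z$ under two laws on $[0,M]$ with the same first $R$ moments [6,7].

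Such a pair can be given mean 1 by mixing both laws with a common point mass, while keeping weight $\min\{1/M,1-1/M\}$ on the original laws. Thus (2) is of order $R^{-2}$, and Theorem 1(c) applies. ∎

*Proof of Corollary 2.* Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $w-1$, so that $\rho_1$ is the maximal correlation. For $j\ge2$, the cycle $C_{2j}$ has order 1 and density $1+\sum_i\rho_i^{2j}$. Since $\sum_i\rho_i^2\le M$,

$$\rho_1\le\big(t(C_{2j},P)-1\big)^{1/(2j)}\le M^{1/(2j)}\rho_1^{1-1/j}.$$

The middle expression converges uniformly to $\rho_1$, and it is a continuous function of a density of order 1. Hence $A_1(\rho_1)=0$.

For Sibson's information, put $S(y)=\int w^2\,dp\in[1,M]$. Its $j$th moment is the density of a star with $j$ double edges, which has order $2j/(j+1)$. In particular, the measure is ratio-based.

For $1\le\gamma<2$, let $J$ be the largest integer with $2J/(J+1)\le\gamma$. Kernels that agree up to order $\gamma$ have the same first $J$ moments of $S$.

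Conversely, let the conditional law of $h$ be the point mass at 1 with weight $1-s(\eta)$, and the mean-one law on $\{0,M\}$ with weight $s(\eta)$. Then

$$W_r=1+(M^{r-1}-1)s(\eta),$$

and $S=W_2$ can have any law on $[1,M]$. In a pattern of order at most $\gamma$, each vertex meets at most $J$ edges of multiplicity at least 2. Its density therefore depends only on the first $J$ moments of $S$.

By Lemma 2, $2A_\gamma$ is the largest difference in $2\log\mathbb E\sqrt S$ between two laws on $[1,M]$ with the same first $J$ moments. This is positive because the square root is not a polynomial, and it tends to zero as $J\to\infty$. Theorem 1(c) applies with $\gamma=2J/(J+1)$. ∎

*Proof of Corollary 3.* For the upper bound, choose $T$ as in the proof of Theorem 1(a). Quantize both variables into cubes of side at most $\delta/\Lambda$. The quantized ratio is a cell average of $w$, so it is at most $M$ and differs from $w$ by $O(\delta)$. Thus $T$ changes by $O(\delta)$. Fix $\delta$ small and apply Proposition 1 with $k=O(\Lambda^d)$.

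For the lower bound, place $k\asymp\Lambda^d$ letters at points of $[0,1]^d$ separated by at least $M/\Lambda$. Every $[0,M]$-valued function on the resulting product set is $\Lambda$-Lipschitz, and it has an extension with the same Lipschitz constant and range. The class therefore contains a copy of $\mathcal P_k$ with unchanged pattern densities. Apply Theorem 1(b). ∎

### Relation to existing methods

**Symmetric properties.** Moment matching and its duality with polynomial approximation are established tools for lower bounds [4–7,12,13]. Corollary 1 is the part of this paper closest to that literature. Its exponents $2-2/R$ are those of integer Rényi entropies on $k^2$ letters [8]. Without a bound on $w$, estimating three entropies gives Shannon's MI from $O(k^2/\log k)$ observations [6,7]. Theorem 1 differs in allowing nonlinear measures that depend on the arrangement of the cells. Its priors have cells made dependent by hidden row and column variables, and the tilt in (8) makes their comparison exact.

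**Graph limits.** Parameters determined by a random submatrix are studied in the theory of dense graph limits [14], including limits with values in a compact space [15] and contingency tables [16]. In that theory the sampled entries are observed exactly, whereas here only a sparse table of counts is observed. The anchors in Lemma 3 adapt the uniqueness argument of Borgs, Chayes and Lovász [17].

**Algorithmic ingredients.** Splitting letters to flatten a marginal is due to Diakonikolas and Kane [9]. Guédon and Vershynin [18] used semidefinite relaxation of the cut norm for sparse random graphs. The variance calculation in Proposition 1 and the first-moment bounds following (9) are the classical calculations for small subgraphs [19].
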